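\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\X}{\hat{\mathcal{X}}}
\newcommand{\Y}{\mathcal{Y}^\star}
\newcommand{\F}{\mathsf{F}}
\newcommand{\sR}{\mathrm{R}}
\newcommand{\sA}{\mathrm{A}}
\newcommand{\dsh}{d_{\mathrm{SH}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
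\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title{Sharp Convergence Radii and Size-Independent Tracking in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks that optimize and learn cooperatively are often open: agents come and go while the algorithm runs. Deplano, Bastianello, Franceschelli, and Johansson analyzed such networks through paracontractive open operators, obtaining the convergence radius $(B+H)/(1-\theta)$ and, for their Open ADMM, an error bound that grows with the number of agents and requires slow departures. This article strengthens both results. For open operators with closed convex sets of fixed points, we determine the exact worst-case error at every step and the exact convergence radius, which is strictly smaller whenever $H>0$. For optimization, we show that the bound stated for Open ADMM fails even when agents are replaced rarely and one at a time, and that one local projection repairs the algorithm. Under the same assumptions on costs and graphs, and with no restriction on departures, the repaired algorithm has a pointwise error bound that is independent of the network size and of the dimension. The bound vanishes with the drift of the costs and with the square root of the fraction of links renewed per step, and the square root is optimal.
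\end{abstract}

\section{Introduction}
Phones that train a shared model, robots that patrol an area, and meters that estimate the load of a grid all form networks whose membership changes during operation. In these \emph{open} multi-agent systems both the optimum and the dimension of the state keep changing. An algorithm should therefore be judged by how close it stays to the current optimum, and by how this distance depends on the size of the network and on the speed of its renewal.

Regret bounds for open networks are given in \cite{hsieh,hayashi}, and the stability of decentralized gradient descent under replacements is proved in \cite{hendrickx}. Pointwise bounds for networks of varying size were obtained by Franceschelli and Frasca \cite{ff} for contractions; see also \cite{dfg}. The closest work is that of Deplano \emph{et al.} \cite{source}, which we cite throughout in its version of January 2025. Its main theorem concerns operators that approach their fixed points at rate $\gamma$. If the fixed points move by $B$, newcomers have error $H$, and each step preserves a fraction $\beta^2>\gamma^2$ of the dimension, it gives the radius $(B+H)/(1-\theta)$ with $\theta=\gamma/\beta$. From this, an error bound of order $\sqrt{n_k}$ is deduced for Open ADMM with $n_k$ agents. More recently, Tao \emph{et al.} \cite{tao} treated directed graphs and smooth, strongly convex costs. They also limit the rate at which the network shrinks, and they assume that the perturbations caused by arrivals and departures stay bounded along the trajectory.

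\begin{table*}[t]
\centering
\caption{Pointwise guarantees for distributed optimization in open networks.}
\label{tab}
\begin{tabular}{lllll}
\hline
Ref. & Algorithm & Problem & Departures & Error bound\\
\hline
\cite{hendrickx} & DGD & Smooth, strongly convex & Replacements only & Bounded, inexact\\
\cite{source} & Open ADMM & Convex, paracontractive & Bounded rate & $O(\sqrt{n_k})$ stated; see Proposition~\ref{prop:counter}\\
\cite{tao} & Push-pull (directed) & Smooth, strongly convex & Bounded rate, announced & Proportional to assumed perturbation bounds\\
This work & Capped Open ADMM & Convex, paracontractive & Arbitrary & $O(\text{drift}+\sqrt{\text{churn}})$, independent of $n_k$\\
\hline
\end{tabular}
\end{table*}

The \textbf{first contribution} of this article is the sharp form of \cite[Theorem~1]{source}. Theorem~\ref{th:main} gives the exact worst-case error for a prescribed schedule of arrivals and departures, and the exact radius for all $B,H,\theta$. For $B=0$, for instance, the radius is $H/\sqrt{1-\theta^2}$ in place of $H/(1-\theta)$. The bound on departures is replaced by a necessary and sufficient condition. We take the sets of fixed points to be closed and convex, as they are for every nonexpansive operator, and show that the pointwise bound of \cite{source} can fail without convexity.

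The \textbf{second contribution} is a counterexample to \cite[Theorems~2 and~3]{source}. Under their assumptions, with all constants fixed, the error of an agent running Open ADMM can reach order $n^2$ infinitely often in a network of $n$ agents (Proposition~\ref{prop:counter}).

The \textbf{third contribution} is Capped Open ADMM, which keeps each state in a ball around a local minimizer. Theorem~\ref{th:admm} bounds its error with no factor $\sqrt{n_k}$ and no condition on departures (Table~\ref{tab}). Unlike the bound in \cite{source}, ours tends to zero as the network changes more slowly, however heterogeneous the costs. Its dependence on the rate of renewal is optimal (Proposition~\ref{prop:lower}).

Bounded dual variables also arise in closed networks from total variation penalties \cite{bbj}. What is new here is that paracontractivity alone yields both an admissible cap and a linear rate that do not depend on the network size. The proof establishes linear regularity in the sense of \cite{bb}. It borrows the device of raising a potential to a power from the proof of Cheeger's inequality \cite{alon} and from Matou\v{s}ek's extrapolation \cite{matousek}.

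\emph{Structure of the article:} Section~\ref{sec:oot} treats general open operators. Section~\ref{sec:alg} contains the counterexample, the algorithm, and its analysis. Section~\ref{sec:app} gives applications and the lower bound, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{Open Operator Theory:\\ the exact convergence radius}\label{sec:oot}

\subsection{Open operators and sets of interest}
We use the framework of \cite{source}. At time $k\geq0$ the state $x_k\in\rea^{\I_k}$ is indexed by a finite nonempty set of labels $\I_k$. The remaining labels are $\R_k=\I_k\cap\I_{k-1}$ and the arriving labels are $\A_k=\I_k\setminus\I_{k-1}$. Superscripts $\sR$ and $\sA$ denote restriction to these sets. Given $\F_k:\rea^{\I_{k-1}}\to\rea^{\I_{k-1}}$ and initial values $x_k^\sA$, the open iteration is
\begin{equation}\label{eq:iter}
x_k=\big(\F_k(x_{k-1})^\sR,\ x_k^\sA\big).
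\end{equation}
The sets $\X_k=\{x:\F_{k+1}(x)=x\}$ form the \emph{trajectory of sets of interest} (TSI). The normalized error is $e_k=d(x_k,\X_k)/\sqrt{|\I_k|}$, and a \emph{convergence radius} is an upper bound on $\limsup_k e_k$.

\subsection{Open distances and a splicing property}
The open distance $d(x,y)$ is the Euclidean distance computed on the labels common to $x$ and $y$. Distances to and between sets are infima, and $\proj(x,\mathcal X)$ denotes the nearest points of $\mathcal X$. The \emph{shadow distance} is
\[
\dsh(\X_k,\X_{k-1})=\sup_{z} d\big(\proj(z,\X_k),\proj(z,\X_{k-1})\big),
\]
where $z$ ranges over $\rea^{\I_k\cup\I_{k-1}}$.

The proof in \cite{source} writes $d^2(x_k,\X_k)$ as $d^2(x_k^\sR,\X_k)+d^2(x_k^\sA,\X_k)$. In general this sum is only a lower bound, because its two terms may be attained at different points of $\X_k$. The next lemma lets us combine such points.

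\begin{lem}\label{lem:splice}
Let $\X_{k-1}$ and $\X_k$ be closed and convex, with shadow distance $b<\infty$. For all $q\in\X_{k-1}$ and $q'\in\X_k$ there is $w\in\X_k$ with $w^\sA=q'^\sA$ and $\norm{w^\sR-q^\sR}\leq b$.
\end{lem}
\begin{proof}
For $t>0$, let $w_t$ minimize $\norm{w^\sR-q^\sR}^2+t\norm{w^\sA-q'^\sA}^2$ over $\X_k$. Let $z$ equal $q$ on $\I_{k-1}$ and $w_t^\sA+t(q'^\sA-w_t^\sA)$ on $\A_k$. The optimality condition for $w_t$ says that $\proj(z,\X_k)=w_t$. Since $\proj(z,\X_{k-1})=q$, we get $\norm{w_t^\sR-q^\sR}\leq b$. Comparing $w_t$ with $q'$ gives $t\norm{w_t^\sA-q'^\sA}^2\leq\norm{q'^\sR-q^\sR}^2$. Hence $w_t$ has a limit point as $t\to\infty$, and this point has both properties.
\end{proof}

\subsection{A sharp result for paracontractive operators}
The hypotheses of \cite[Theorem~1]{source} are that, for all $k\geq1$,
\begin{itemize}
\item[(a)] $d(\F_k(x),\X_{k-1})\leq\gamma\, d(x,\X_{k-1})$ for all $x$, with $\gamma\in(0,1)$;
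\item[(b)] $\dsh(\X_k,\X_{k-1})\leq B\sqrt{|\R_k|}$;
\item[(c)] $d(x_k^\sA,\X_k)\leq H\sqrt{|\A_k|}$;
\item[(d)] $|\I_k|\geq\beta^2|\I_{k-1}|$, with $\beta\in(\gamma,1)$.
\end{itemize}
Property (a) is called \emph{paracontractivity}. Some condition on the shape of the TSI has to be added.

\begin{exmp}
Let $B>0$, $\X_0=\rea$, and $\X_1=\{(t,a):a^2\geq2Bt\}$, where the second label arrives with value $0$. Then (c) holds with $H=0$. If $(t',a')$ is a nearest point to $(t,a)\notin\X_1$, then $(t-t',a-a')=\tau(B,-a')$ with $\tau\geq0$, and $aa'\geq0$ by symmetry. Thus $\tau\leq1$ if $a'\neq0$, while the origin is nearest only if $t\leq B$. So (b) holds. However, $x_0=t\geq B$ gives $d(x_0,\X_0)=0$ and $d(x_1,\X_1)=\sqrt{2Bt-B^2}$, which is unbounded in $t$.
\end{exmp}

\begin{thm}\label{th:main}
Consider the iteration \eqref{eq:iter} with nonempty, closed, convex sets $\X_k$, under (a)--(c). Let $W_0=d(x_0,\X_0)$ and
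\begin{equation}\label{eq:W}
W_k^2=\big(\gamma W_{k-1}+B\sqrt{|\R_k|}\big)^2+H^2|\A_k|,\quad W_k\geq0.
\end{equation}
\begin{enumerate}
\item For all $k$, $d(x_k,\X_k)\leq W_k$. For every $W_0$ and every sequence of labels with all $\R_k\neq\emptyset$, there is an instance with affine $\gamma$-contractions for which equality holds at all $k$.
\item If (d) also holds and $\theta=\gamma/\beta$, then
\[
e_k\leq R^\star+\theta^k\max\{e_0-R^\star,0\},
\]
where
\begin{equation}\label{eq:R}
R^\star=\begin{cases}
\dfrac{B}{1-\theta}&\text{if }(1-\theta)H^2\leq B^2,\\[2ex]
H\sqrt{\dfrac{H^2-B^2}{(1-\theta^2)H^2-B^2}}&\text{otherwise.}
\end{cases}
\end{equation}
\item For all $\gamma,\beta,B,H$, some instance satisfying (a)--(d) has $\limsup_k e_k=R^\star$. If instead $0<\beta\leq\gamma$ and $B+H>0$, some instance has $\limsup_k e_k=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $q=\proj(\F_k(x_{k-1}),\X_{k-1})$, let $q'\in\X_k$, and take $w$ from Lemma~\ref{lem:splice}. By (a) and (b),
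\[
\norm{x_k^\sR-w^\sR}\leq\gamma\, d(x_{k-1},\X_{k-1})+B\sqrt{|\R_k|}.
\]
Moreover $d^2(x_k,\X_k)\leq\norm{x_k^\sR-w^\sR}^2+\norm{x_k^\sA-q'^\sA}^2$. Taking the infimum over $q'$ and using (c), we obtain the bound by induction.

For equality we construct singletons $\X_k=\{\hat x_k\}$. Suppose $\norm{x_{k-1}-\hat x_{k-1}}=W_{k-1}$. Choose a unit vector $v\in\rea^{\I_{k-1}}$ supported on $\R_k$ and an orthogonal matrix $Q$ with $Q(x_{k-1}-\hat x_{k-1})=W_{k-1}v$. Set
\begin{gather*}
\F_k(x)=\hat x_{k-1}+\gamma Q(x-\hat x_{k-1}),\\
\hat x_k^\sR=\hat x_{k-1}^\sR-B\sqrt{|\R_k|}\,v^\sR,\quad \hat x_k^\sA=0,\quad x_k^\sA=H\one .
\end{gather*}
Then (a)--(c) hold and $\norm{x_k-\hat x_k}=W_k$.

2) For $e\geq0$ and $\tau\in[0,1]$ define
\[
\Psi_\tau(e)=\sqrt{(\theta e+B\tau)^2+H^2(1-\tau^2)},\quad \Psi=\max_{\tau}\Psi_\tau .
\]
The one-step bound of part 1), with $\tau^2=|\R_k|/|\I_k|$, gives $e_k\leq\Psi(e_{k-1})$. The map $\Psi$ is nondecreasing and $\theta$-Lipschitz, so it suffices to check that $\Psi(R^\star)=R^\star$. Writing $R=R^\star$,
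\[
\Psi_\tau(R)^2=\theta^2R^2+H^2+2\theta BR\tau-(H^2-B^2)\tau^2 .
\]
In the first case of \eqref{eq:R} we have $\theta BR\geq H^2-B^2$. The maximum is then at $\tau=1$, and $\Psi(R)=\theta R+B=R$. In the second case we have $H^2-B^2>\theta H^2$, and substituting \eqref{eq:R} shows that the vertex $\tau=\theta BR/(H^2-B^2)$ lies in $[0,1]$. Hence $\Psi(R)^2=H^2+\theta^2R^2H^2/(H^2-B^2)=R^2$.

3) Let $\tau$ be the maximizer just found, so that $\Psi_\tau$ is a contraction with fixed point $R^\star$. We build the labels in phases $T=1,2,\dots$. Phase $T$ first adds labels to reach a large size $N$, and then takes $T$ steps with
\[
|\I_k|=\lceil\beta^2|\I_{k-1}|\rceil,\qquad |\R_k|=\max\{1,\lfloor\tau^2|\I_k|\rfloor\}.
\]
Condition (d) holds throughout. As $N\to\infty$, each of these $T$ steps of the normalized recursion \eqref{eq:W} tends to $\Psi_\tau$, uniformly on bounded sets. By monotonicity, $N$ can be chosen so that the phase ends with $W_k/\sqrt{|\I_k|}\geq\Psi_\tau^T(0)-1/T$, where $\Psi_\tau^T$ is the $T$-th iterate. The right side tends to $R^\star$, and part 1) supplies the instance. If $\theta\geq1$, use $\tau=1$ when $B>0$ and $\tau=0$ otherwise. In both cases $\Psi_\tau^T(0)\to\infty$.
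\end{proof}

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{th:main}:
\begin{itemize}
\item $R^\star\leq B/(1-\theta)+H/\sqrt{1-\theta^2}$, so that $R^\star<(B+H)/(1-\theta)$ whenever $H>0$.
\item Fix a sequence of labels with all $\R_k\neq\emptyset$, and let
\[
U_k=B\sum_{j=1}^k\gamma^{k-j}\sqrt{|\R_j|},\quad V_k=H\Big(\sum_{j=1}^k\gamma^{2(k-j)}|\A_j|\Big)^{\frac12}.
\]
Every instance satisfying (a)--(c) has bounded $e_k$ if and only if $(U_k+V_k)/\sqrt{|\I_k|}$ is bounded.
\end{itemize}
\end{cor}
\begin{proof}
Let $U=B/(1-\theta)$ and $V=H/\sqrt{1-\theta^2}$. Then $\Psi(U+V)\leq\sqrt{(U+\theta V)^2+H^2}\leq U+V$, which gives the first claim. The second follows from $\sqrt{U_k^2+V_k^2}\leq W_k\leq\gamma^kW_0+U_k+V_k$, which holds by induction on \eqref{eq:W}.
\end{proof}

\section{Problem of Interest and Proposed Algorithm:\\ Capped Open ADMM}\label{sec:alg}
The agents $\V_k$ present at time $k$ seek a solution of
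\begin{equation}\label{eq:prob}
\min_{y\in\rea^p}\ \sum_{i\in\V_k}f_k^i(y).
\end{equation}

\subsection{Problem set-up and working assumptions}
The agents communicate over a graph $(\V_k,\E_k)$ without self-loops, whose ordered pairs $(i,j)\in\E_k$ we call \emph{channels}. Let $n_k=|\V_k|\geq2$ and $\xi_k=|\E_k|$, and let $\eta_k^i$ be the degree of agent $i$. We write $|\cdot|$ for the Euclidean norm of $\rea^p$, $\ball(a,r)$ for its closed balls, and $\norm{\cdot}$ for the Euclidean norm of stacked vectors. The solution set of \eqref{eq:prob} is $\Y_k$, and $a_k^i$ is a minimizer of $f_k^i$, kept unchanged as long as the cost is unchanged.

Open ADMM \cite{source} has a relaxation $\alpha\in(0,1)$, a penalty $\rho>0$, and one state $x^{ij}\in\rea^p$ per channel. We divide the states of \cite{source} by $\rho$. A new channel $(i,j)$ then starts at $a_k^i$, and the other channels follow $\F_{k+1}(x)=x+2\alpha s_k(x)$, where
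\begin{equation}\label{eq:admm}
\begin{aligned}
s_k^{ij}(x)&=y_k^j(x)-\tfrac12(x^{ij}+x^{ji}),\\
y_k^i(x)&=\prox_{f_k^i/(\rho\eta_k^i)}(\bar x^i),\qquad \bar x^i=\frac1{\eta_k^i}\sum_jx^{ij}.
\end{aligned}
\end{equation}
The estimate of agent $i$ is $y_k^i=y_k^i(x_k)$.

\begin{assum}\label{as:graph}
Every graph is undirected and connected.
\end{assum}
\begin{assum}\label{as:cost}
Every $f_k^i$ is proper, lower semicontinuous, and convex, and has a minimizer. The set $\Y_k$ is nonempty. Each of its points is within $\omega$ of each minimizer of each $f_k^i$, and within $\sigma$ of each point of $\Y_{k-1}$.
\end{assum}
\begin{assum}\label{as:para}
The operators $\F_k$ have fixed points and are paracontractive with a common $\gamma\in(0,1)$.
\end{assum}

These are the hypotheses of \cite[Theorems~2 and~3]{source} with the bound on departures removed. We set
\[
\kappa=\max\{1,\ 2\alpha/(1-\gamma)\}.
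\]

\subsection{Fixed points of Open ADMM and a counterexample}
The index $k$ is dropped when only one time is involved. A \emph{flow} is a vector $\lambda\in(\rea^p)^\E$ with $\lambda^{ij}=-\lambda^{ji}$, and its divergence at $i$ is $\dv_i\lambda=\sum_j\lambda^{ij}$. The vector equal to $y$ on every channel is written $y\one$; it is orthogonal to all flows.

\begin{lem}\label{lem:fix}
Under Assumptions~\ref{as:graph}--\ref{as:cost}, the set
\[
\Lc=\{\text{flows }\lambda:\ \rho\dv_i\lambda\in\partial f^i(y^\star)\ \text{for all }i\}
\]
is the same for all $y^\star\in\Y$, and $\X=\{y^\star\one+\lambda:y^\star\in\Y,\ \lambda\in\Lc\}$. For all $x$ and all $q=y^\star\one+\lambda\in\X$,
\begin{gather}
\norm{\F(x)-q}^2\leq\norm{x-q}^2-4\alpha(1-\alpha)\norm{s(x)}^2,\label{eq:avg}\\
\textstyle\sum_i\eta^i|y^i(x)-y^\star|^2\leq\norm{x-q}^2.\label{eq:out}
\end{gather}
If Assumption~\ref{as:para} also holds, then
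\begin{equation}\label{eq:eb}
d(x,\X)\leq\kappa\norm{s(x)}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:fix}.
\end{proof}

The description of $\X$ in \cite[Lemma~1]{source} omits the condition on the divergence, and the omission matters. A large flow around a cycle causes no error, so the iteration never removes it. Replacements can build up such a flow, and a single departure can then break the cycle.

\begin{prop}\label{prop:counter}
For all $\alpha$ and $\rho$ there is $\gamma<1$ with the following property. For every $m\geq1$ there is an open network with $p=1$, $n=3m+3$ agents, and $4(m^2+m+1)$ channels at all times, satisfying Assumptions~\ref{as:graph}--\ref{as:para} with $\sigma=0$ and $\omega=1$, in which Open ADMM gives
\[
|y_k^{i}-y^\star|\geq m^2/3
\]
for one agent $i$ and infinitely many $k$. The only events are replacements of a single agent by an identical one, and they can be arbitrarily far apart.
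\end{prop}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

Here (d) holds for every $\beta$. By \eqref{eq:out}, the normalized state error reaches order $n$, whereas \cite[Theorem~2]{source} states a constant. The normalized estimation error reaches order $n^{3/2}$, whereas \cite[Theorem~3]{source} states order $\sqrt n$. A bound independent of the size therefore requires a different algorithm.

\subsection{Capped Open ADMM and convergence analysis}
Algorithm~\ref{alg} confines the state to the set
\[
\K_k=\{x:\ |x^{ij}-a_k^i|\leq r\ \text{ for all }(i,j)\in\E_k\}.
\]
It exchanges the same messages as Open ADMM, and agents may leave without notice.

\begin{algorithm}[t]
\caption{Capped Open ADMM}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\alpha\in(0,1)$, $\rho>0$, the bound $\omega$, and a cap $r>0$.
\State \textbf{Output:} the estimates $\hat y_k^i$.
\For{$k=0,1,2,\dots$, each agent $i\in\V_k$}
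\State sets $x_k^{ij}=a_k^i$ on each new channel $(i,j)$
\State sets, on each remaining channel $(i,j)$,
\[
x_k^{ij}=\proj\big((1-\alpha)x_{k-1}^{ij}-\alpha x_{k-1}^{ji}+2\alpha y_{k-1}^j,\ \ball(a_k^i,r)\big)
\]
\State computes $y_k^i=y_k^i(x_k)$ from \eqref{eq:admm}
\State reports $\hat y_k^i=\proj(y_k^i,\ball(a_k^i,\omega))$
\State sends $y_k^i$ and $x_k^{ij}$ to each neighbor $j$
\EndFor
\end{algorithmic}
\end{algorithm}

The cap might exclude all fixed points, or it might slow down convergence more and more as the network grows. The next two lemmas rule out both possibilities, without smoothness or strong convexity.

\begin{lem}\label{lem:flow}
Under Assumptions~\ref{as:graph}--\ref{as:para}, there is $\lambda_\circ\in\Lc$ with $|\lambda_\circ^{ij}|\leq9\kappa^4\omega$ on every channel.
\end{lem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\begin{lem}\label{lem:reg}
Under Assumptions~\ref{as:graph}--\ref{as:para}, if $r\geq80\kappa^4\omega$, then $\X\cap\K\neq\emptyset$ and
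\[
d(x,\X\cap\K)\leq20\kappa^2\norm{s(x)}\qquad\text{for all }x\in\K .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Two quantities measure the change from time $k-1$ to time $k$. The \emph{churn} is
\[
\varepsilon_k=\big(|\E_k\setminus\E_{k-1}|+|\E_{k-1}\setminus\E_k|\big)/\xi_k .
\]
For $i\in\V_k\cap\V_{k-1}$, let $\delta_k^i$ be the larger of $|a_k^i-a_{k-1}^i|$ and
\[
\max_{v\in\ball(a_k^i,r)}\big|\prox_{f_k^i/(\rho\eta_k^i)}(v)-\prox_{f_{k-1}^i/(\rho\eta_k^i)}(v)\big| ,
\]
and let $\delta_k^i=0$ for arriving agents. The \emph{drift} is $\delta_k=(\sum_i\eta_k^i(\delta_k^i)^2/\xi_k)^{1/2}$. It is zero if each agent keeps its cost. No bound on $\varepsilon_k$ or $\delta_k$ is assumed. The tracking error is the degree-weighted root mean square
\[
E_k=\min_{y^\star\in\Y_k}\Big(\frac1{\xi_k}\sum_{i\in\V_k}\eta_k^i\,|\hat y_k^i-y^\star|^2\Big)^{1/2}.
\]

\begin{thm}\label{th:admm}
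Run Algorithm~\ref{alg} under Assumptions~\ref{as:graph}--\ref{as:para} with $r\geq80\kappa^4\omega$, and let
\[
M=r+\omega+\sigma,\qquad \vartheta=\sqrt{1-\frac{\alpha(1-\alpha)}{100\kappa^4}} .
\]
Then, for arbitrary arrivals and departures and for all $k$,
\begin{equation}\label{eq:iss}
\begin{aligned}
E_k&\leq\frac{d(x_k,\X_k\cap\K_k)}{\sqrt{\xi_k}}\\
&\leq\vartheta^kr+60\kappa^2\sum_{t=1}^k\vartheta^{k-t}\big(\delta_t+M\sqrt{\varepsilon_t}\big).
\end{aligned}
\end{equation}
In addition, $|\hat y_k^i-y^\star|\leq2\omega$ for all $i\in\V_k$ and $y^\star\in\Y_k$.
\end{thm}

\begin{proof}
Since $\Y_k\subseteq\ball(a_k^i,\omega)$, the last claim is immediate, and $|\hat y_k^i-y^\star|\leq|y_k^i-y^\star|$. The first inequality in \eqref{eq:iss} then follows from \eqref{eq:out}.

Let $D_k=d(x_k,\X_k\cap\K_k)$, and let $q=y^\star\one+\lambda$ be the point of $\X_{k-1}\cap\K_{k-1}$ nearest to $x_{k-1}$. Let $\tilde q\in\K_k$ be the result of applying step $k$ of the algorithm to $q$. Projections are nonexpansive, and $x_k$ agrees with $\tilde q$ on new channels. Hence \eqref{eq:avg} and Lemma~\ref{lem:reg} give
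\[
\norm{x_k-\tilde q}\leq\norm{\F_k(x_{k-1})-q}\leq\vartheta D_{k-1}.
\]
Applying Lemma~\ref{lem:reg} to $\tilde q$ at time $k$, we obtain
\begin{equation}\label{eq:step}
D_k\leq\vartheta D_{k-1}+20\kappa^2\norm{s_k(\tilde q)} .
\end{equation}

Write $\tilde q=y^\star\one+\lambda'+\Delta$, where the flow $\lambda'$ equals $\lambda$ on remaining channels and $0$ on new ones. On a remaining channel, $\tilde q^{ij}$ is the projection of $q^{ij}\in\ball(a_{k-1}^i,r)$ onto $\ball(a_k^i,r)$, so $|\Delta^{ij}|\leq\delta_k^i$. On a new channel, $|\Delta^{ij}|=|a_k^i-y^\star|\leq\omega+\sigma$. Therefore
\begin{equation}\label{eq:Delta}
\norm\Delta\leq\delta_k\sqrt{\xi_k}+M\sqrt{|\E_k\setminus\E_{k-1}|}.
\end{equation}

Consider a remaining agent $i$ that has lost $\ell_i$ neighbors. By Lemma~\ref{lem:fix}, the map $\prox_{f_{k-1}^i/(\rho\eta_k^i)}$ sends $y^\star+\dv_i\lambda/\eta_k^i$ to $y^\star$. On the other hand, $y_k^i(\tilde q)$ is the value of $\prox_{f_k^i/(\rho\eta_k^i)}$ at the point $y^\star+\dv_i\lambda'/\eta_k^i+\bar\Delta^i$ of $\ball(a_k^i,r)$. Each lost channel has $|\lambda^{ij}|\leq r+\omega$. Thus
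\[
|y_k^i(\tilde q)-y^\star|\leq\delta_k^i+|\bar\Delta^i|+M\ell_i/\eta_k^i .
\]
The left side is also at most $M$, because the proximal map is nonexpansive and fixes $a_k^i$. Since $\min\{1,t\}\leq\sqrt t$,
\[
|y_k^i(\tilde q)-y^\star|\leq\delta_k^i+|\bar\Delta^i|+M\sqrt{\ell_i/\eta_k^i}.
\]
For an arriving agent this holds with $\ell_i=0$, as $y_k^i(\tilde q)=a_k^i=y^\star+\bar\Delta^i$. Now $s_k^{ij}(\tilde q)=y_k^j(\tilde q)-y^\star-\frac12(\Delta^{ij}+\Delta^{ji})$. Minkowski's inequality and \eqref{eq:Delta} give
\begin{align*}
\norm{s_k(\tilde q)}&\leq\delta_k\sqrt{\xi_k}+2\norm\Delta+M\sqrt{|\E_{k-1}\setminus\E_k|}\\
&\leq\sqrt{\xi_k}\,\big(3\delta_k+\sqrt5\,M\sqrt{\varepsilon_k}\big).
\end{align*}

It remains to normalize, and here the cap replaces the bound on departures. Both $x_{k-1}$ and $q$ lie in $\K_{k-1}$, so $D_{k-1}\leq2r\sqrt{\xi_{k-1}}$. Also $\sqrt{\xi_{k-1}/\xi_k}\leq1+\sqrt{\varepsilon_k}$. Hence
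\[
\frac{D_{k-1}}{\sqrt{\xi_k}}\leq\frac{D_{k-1}}{\sqrt{\xi_{k-1}}}+2r\sqrt{\varepsilon_k}.
\]
As $20\sqrt5+2<60$, inequality \eqref{eq:step} becomes
\[
\frac{D_k}{\sqrt{\xi_k}}\leq\vartheta\frac{D_{k-1}}{\sqrt{\xi_{k-1}}}+60\kappa^2\big(\delta_k+M\sqrt{\varepsilon_k}\big).
\]
Finally $D_0\leq r\sqrt{\xi_0}$, because $x_0$ is the center of $\K_0$. Iterating proves \eqref{eq:iss}.
\end{proof}

\begin{cor}\label{cor:admm}
In the setting of Theorem~\ref{th:admm}:
\begin{itemize}
\item If $\delta_k\leq\delta$ and $\varepsilon_k\leq\varepsilon$ for all $k$, then
\[
\limsup_{k\to\infty}E_k\leq\min\Big\{2\omega,\ \frac{60\kappa^2(\delta+M\sqrt\varepsilon)}{1-\vartheta}\Big\}.
\]
\item If $\delta_k\to0$ and $\varepsilon_k\to0$, then $E_k\to0$, even if agents join and leave at every step.
\item If the graph and the costs are eventually constant, then $E_k\to0$ linearly with rate $\vartheta$.
\end{itemize}
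\end{cor}

\subsection{Discussion on the assumptions and constants}
An agent that never communicates already has error at most $\omega$. A bound can show the benefit of cooperation only if it can fall below $\omega$. The bound $\sqrt{n_k}(\sigma+\omega)/(1-\theta)$ of \cite{source} never does, whereas \eqref{eq:iss} does as soon as churn and drift are small, with thresholds independent of $n_k$ and $p$.

The result has three limitations. First, the agents need upper bounds on $\omega$ and $\gamma$, which Open ADMM does not. Second, the guaranteed rate $\vartheta$ is slower than $\gamma$, and we do not claim that the powers of $\kappa$ are optimal. The proofs use only $r\geq8(\omega+\max|\lambda_\circ^{ij}|)$ for some $\lambda_\circ\in\Lc$, so a smaller optimal flow permits a smaller cap. Third, $E_k$ weights agents by their degree. The unweighted root mean square error is at most $2\omega$, and at most $E_k$ times the square root of the ratio of average to minimum degree.

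\section{Applications}\label{sec:app}
We first give a class of problems for which Assumption~\ref{as:para} holds uniformly in the network size. For $u\in(\rea^p)^\V$, let $\norm u_\eta^2=\sum_i\eta^i|u_i|^2$ and let $\nabla u$ be the flow $(\nabla u)^{ij}=u_i-u_j$. For every flow $\lambda$,
\begin{equation}\label{eq:parts}
\ip{\nabla u}{\lambda}=2\sum_i\ip{u_i}{\dv_i\lambda}.
\end{equation}

\begin{prop}\label{prop:gamma}
Suppose that each $f^i/(\rho\eta^i)$ is $L_0$-strongly convex with $L_1$-Lipschitz gradient, and that $\min_{c\in\rea^p}\norm{u-c}_\eta\leq\Gamma\norm{\nabla u}$ for all $u$. Then Assumption~\ref{as:para} holds with $\gamma$ depending only on $\alpha,L_0,L_1,\Gamma$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

The condition on the graph is a lower bound on the spectral gap of its normalized Laplacian.

\subsection{Consensus in open networks}
Tracking the average of signals $a_k^i$ corresponds to $f_k^i(y)=\frac12|y-a_k^i|^2$, for which $\delta_k^i=|a_k^i-a_{k-1}^i|$. Suppose that the signals lie in a fixed bounded set and move by at most $\delta$ per step, and that the graphs have bounded degree and bounded $\Gamma$. Corollary~\ref{cor:admm} then gives an asymptotic error $O(\delta+\sqrt\varepsilon)$ for networks of any size. The square root cannot be improved.

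\begin{prop}\label{prop:lower}
Consider any deterministic algorithm in which, as in Algorithm~\ref{alg} and in \cite{source}, an arriving agent reports its first estimate before receiving a message. For all $1\leq m\leq n/2$ there is an instance with $n$ agents, $\sigma=\delta_k=0$, and constant churn $\varepsilon\in[2m/n,4m/n]$, for which
\[
\limsup_{k\to\infty}E_k\geq\omega\sqrt\varepsilon/4 .
\]
It satisfies Assumptions~\ref{as:graph}--\ref{as:para} with $\gamma$ depending only on $\alpha$.
\end{prop}
\begin{proof}
Take the complete graph and the scalar costs $\frac12\rho(n-1)(y-a^i)^2$. Proposition~\ref{prop:gamma} applies with $L_0=L_1=\Gamma=1$. At every step, $m$ agents with $a^i=0$ are replaced by identical ones, which gives the stated churn. The other agents all have $a^i=\omega$ in one instance and $a^i=-\omega$ in a second. The solutions are $\pm(1-m/n)\omega$, and newcomers report the same estimates in both instances. So the two values of $E_k^2$ sum to at least $m\omega^2/(2n)\geq\varepsilon\omega^2/8$. In one of the instances, $E_k^2\geq\varepsilon\omega^2/16$ infinitely often.
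\end{proof}

\subsection{Learning over open networks}
Let each agent hold a fixed average logistic loss with uniformly bounded features, plus a common quadratic regularizer. These costs are uniformly smooth and strongly convex, and all local and global minimizers lie in one ball. On graphs of bounded degree and bounded $\Gamma$, Theorem~\ref{th:admm} therefore applies with $\delta_k=0$. If a bounded number of links changes at each step in a network of at least $n$ agents, the asymptotic error is $O(1/\sqrt n)$. If the network also grows without bound, the error tends to zero although the network never closes.

\section{Conclusions}\label{sec:end}
We have determined the exact worst-case error and convergence radius of paracontractive open iterations with closed convex sets of fixed points. We have also shown that Open ADMM can accumulate large flows around cycles, and that capping its states gives size-independent tracking under arbitrary departures, with optimal dependence on churn. It remains open to find the optimal dependence on $\gamma$ in Theorem~\ref{th:admm}, and to choose the cap without prior knowledge of $\omega$ and $\gamma$.

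\begin{thebibliography}{99}
\bibitem{source} D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, ``Optimization and learning in open multi-agent systems,'' arXiv:2501.16847, Jan. 2025.
\bibitem{hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Optimization in open networks via dual averaging,'' in \emph{Proc. IEEE CDC}, 2021, pp. 514--520.
\bibitem{hayashi} N. Hayashi, ``Distributed subgradient method in open multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 10, pp. 6192--6199, 2023.
\bibitem{hendrickx} J. M. Hendrickx and M. G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{Proc. IEEE CDC}, 2020, pp. 4885--4890.
\bibitem{ff} M. Franceschelli and P. Frasca, ``Stability of open multiagent systems and applications to dynamic consensus,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 5, pp. 2326--2331, 2021.
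\bibitem{dfg} D. Deplano, M. Franceschelli, and A. Giua, ``Stability of paracontractive open multi-agent systems,'' in \emph{Proc. IEEE CDC}, 2024.
\bibitem{tao} M. Tao, M. Franceschelli, Y. Wei, and J. Cao, ``Distributed optimization in open multi-agent systems with directed unbalanced graphs,'' arXiv:2612.21292, 2026.
\bibitem{bbj} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{bb} H. H. Bauschke and J. M. Borwein, ``On projection algorithms for solving convex feasibility problems,'' \emph{SIAM Rev.}, vol. 38, no. 3, pp. 367--426, 1996.
\bibitem{alon} N. Alon, ``Eigenvalues and expanders,'' \emph{Combinatorica}, vol. 6, pp. 83--96, 1986.
\bibitem{matousek} J. Matou\v{s}ek, ``On embedding expanders into $\ell_p$ spaces,'' \emph{Israel J. Math.}, vol. 102, pp. 189--197, 1997.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
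\bibitem{halperin} I. Halperin, ``The product of projection operators,'' \emph{Acta Sci. Math. (Szeged)}, vol. 23, pp. 96--99, 1962.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:fix}}\label{app:fix}
A point $x$ is fixed if and only if $x^{ij}+x^{ji}=2y^j(x)$ on every channel. By connectivity, this means that all $y^i(x)$ equal one vector $y$ and that $\lambda=x-y\one$ is a flow. For such $x$, the identity $y^i(x)=y$ is equivalent to $g_i:=\rho\dv_i\lambda\in\partial f^i(y)$. Since $\sum_ig_i=0$, this forces $y\in\Y$. For any $y'\in\Y$, the nonnegative numbers $f^i(y')-f^i(y)-\ip{g_i}{y'-y}$ sum to zero. Each of them vanishes, so $g_i\in\partial f^i(y')$. This proves the claims about $\Lc$ and $\X$.

Let $e=x-q$ and $v_i=y^i(x)-y^\star$. Proximal maps are firmly nonexpansive, so $|v_i|^2\leq\ip{v_i}{\bar e^i}$. In particular $|v_i|\leq|\bar e^i|$, which gives \eqref{eq:out}. Next, $(e+2s(x))^{ij}=2v_j-e^{ji}$, whence
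\[
\norm{e+2s(x)}^2=\norm e^2-4\sum_j\eta^j\ip{v_j}{\bar e^j-v_j}\leq\norm e^2 .
\]
Thus $\ip{e}{s(x)}\leq-\norm{s(x)}^2$, and expanding $\norm{e+2\alpha s(x)}^2$ gives \eqref{eq:avg}. Finally, \eqref{eq:eb} follows from $d(x,\X)\leq2\alpha\norm{s(x)}+\gamma\,d(x,\X)$.

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
Fix $y^\star\in\Y$ and let $\C_i=\partial f^i(y^\star)/\rho$. These sets are closed and convex, and they are nonempty because $\Lc\neq\emptyset$. For a flow $\mu$, let $y^i=y^i(y^\star\one+\mu)$. Then \eqref{eq:eb} reads
\begin{equation}\label{eq:ebflow}
d^2(\mu,\Lc)\leq\kappa^2\sum_i\eta^i|y^i-y^\star|^2 .
\end{equation}
We have two bounds on the terms of this sum:
\begin{equation}\label{eq:two}
\begin{aligned}
|y^i-y^\star|&\leq d(\dv_i\mu,\C_i)/\eta^i,\\
|y^i-y^\star|&\leq\omega\quad\text{if }\dv_i\mu=0 .
\end{aligned}
\end{equation}
The first holds because the proximal map sends $y^\star+\C_i/\eta^i$ to $y^\star$. The second holds because the identity minus the proximal map is nonexpansive and vanishes at $a^i$.

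\emph{Step 1: normal vectors.} For $\lambda\in\Lc$, let $N(\lambda)$ be the normal cone to $\Lc$ at $\lambda$ in the space of flows, and let $N_i$ be the normal cone to $\C_i$ at $\dv_i\lambda$. Call $u$ \emph{admissible} at $\lambda$ if $u_i\in N_i$ for all $i$. By \eqref{eq:parts}, $\nabla u\in N(\lambda)$ for every admissible $u$. We claim that, conversely, every $\nu\in N(\lambda)$ can be written as
\begin{equation}\label{eq:mult}
\nu=\nabla u,\qquad u\text{ admissible},\qquad \norm u_\eta\leq\tfrac\kappa2\norm\nu .
\end{equation}
Let $\phi(\mu)=(\sum_id^2(\dv_i\mu,\C_i)/\eta^i)^{1/2}$. By \eqref{eq:ebflow} and \eqref{eq:two}, every flow $\mu$ satisfies
\[
\ip\nu{\mu-\lambda}\leq\norm\nu\,d(\mu,\Lc)\leq\kappa\norm\nu\,\phi(\mu),
\]
so $\nu\in\kappa\norm\nu\,\partial\phi(\lambda)$. The function $\phi$ is the distance to $\prod_i(\C_i/\sqrt{\eta^i})$ composed with the linear map $\mu\mapsto(\dv_i\mu/\sqrt{\eta^i})_i$. At a point of a closed convex set, the subgradients of the distance function are the normal vectors of length at most one. The chain rule \cite[Theorem~23.9]{rock} therefore gives $w_i\in N_i$ with $\norm w\leq\kappa\norm\nu$ and $\ip\nu\mu=\sum_i\ip{w_i}{\dv_i\mu}/\sqrt{\eta^i}$ for all flows $\mu$. Setting $u_i=w_i/(2\sqrt{\eta^i})$ proves \eqref{eq:mult}.

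\emph{Step 2: each agent has a small subgradient.} We show that
\begin{equation}\label{eq:small}
d(0,\C_i)\leq\kappa^2\omega\,\eta^i .
\end{equation}
Every flow satisfies $|\dv_i\mu|^2\leq\eta^i\norm\mu^2/2$, and $\eta^i\leq\xi/2$. Taking $\mu=0$ in \eqref{eq:ebflow} gives $\lambda\in\Lc$ with $\norm\lambda^2\leq\kappa^2\omega^2\xi$. Its divergences $g_j=\dv_j\lambda$ satisfy $|g_j|^2\leq\kappa^2\omega^2\eta^j\xi/2$.

Fix $i$. On a connected graph, any vectors with zero sum are the divergences of a flow. Choose $\mu$ with $\dv_i\mu=0$ and $\dv_j\mu=g_j+\eta^jg_i/(\xi-\eta^i)$ for $j\neq i$. By \eqref{eq:ebflow} and \eqref{eq:two},
\[
d^2(\mu,\Lc)\leq\kappa^2\Big(\eta^i\omega^2+\frac{|g_i|^2}{\xi-\eta^i}\Big)\leq2\kappa^4\omega^2\eta^i .
\]
The point $\lambda'\in\Lc$ nearest to $\mu$ has $|\dv_i\lambda'|=|\dv_i(\lambda'-\mu)|\leq\kappa^2\omega\eta^i$. This proves \eqref{eq:small}.

\emph{Step 3: an $\ell^1$ form of \eqref{eq:mult}.} Let $h(v)=|v|v$ on $\rea^p$. The identity
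\[
2\big(h(v)-h(v')\big)=(|v|+|v'|)(v-v')+(|v|-|v'|)(v+v')
\]
gives
\begin{equation}\label{eq:h}
\begin{aligned}
\ip{h(v)-h(v')}{v-v'}&\geq\tfrac12(|v|+|v'|)\,|v-v'|^2,\\
|h(v)-h(v')|&\leq(|v|+|v'|)\,|v-v'| .
\end{aligned}
\end{equation}
Let $\nu\in N(\lambda)$ and $\norm\nu_1=\sum_{(i,j)}|\nu^{ij}|$. Among the admissible $u$ with $\nabla u=\nu$, choose one minimizing $\sum_i\eta^i|u_i|$. We claim that
\begin{equation}\label{eq:l1}
\sum_i\eta^i|u_i|\leq\tfrac92\kappa^2\norm\nu_1 .
\end{equation}
Write $u_i=h(v_i)$. Then $v$ is admissible, and the first line of \eqref{eq:h} gives $\norm{\nabla v}^2\leq2\norm\nu_1$. Apply \eqref{eq:mult} to $\nabla v$. By connectivity, we obtain $c\in\rea^p$ such that $v-c$ is admissible and $\norm{v-c}_\eta\leq\frac\kappa2\norm{\nabla v}$.

For small $t>0$ we have $u_i-tc=(|v_i|-t)v_i+t(v_i-c)\in N_i$ for all $i$, including those with $v_i=0$. By minimality, the right derivative of $\sum_i\eta^i|u_i-tc|$ at $t=0$ is nonnegative. The right derivative of $|u_i-tc|$ is $-\ip{v_i}{c}/|v_i|$ if $v_i\neq0$, and $|c|$ otherwise. In both cases it is at most $2|v_i-c|-|c|$. Hence
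\[
\xi|c|\leq2\sum_i\eta^i|v_i-c|\leq2\sqrt\xi\,\norm{v-c}_\eta .
\]
It follows that $\norm v_\eta\leq3\norm{v-c}_\eta$. Since $\norm v_\eta^2=\sum_i\eta^i|u_i|$, this proves \eqref{eq:l1}.

\emph{Step 4: duality.} Let $\lambda_\circ$ minimize $\max_{(i,j)}|\lambda^{ij}|$ over $\Lc$, and suppose that the minimum $\Lambda$ is positive. Separate $\Lc$ from the open convex set of flows with $\max|\mu^{ij}|<\Lambda$. This gives a nonzero $\nu\in N(\lambda_\circ)$ with $\ip\nu{\lambda_\circ}=-\Lambda\norm\nu_1$. Choose $u$ as in Step 3. Since $u_i$ is normal to $\C_i$ at $\dv_i\lambda_\circ$, we have $\ip{u_i}{\dv_i\lambda_\circ}\geq-|u_i|\,d(0,\C_i)$. By \eqref{eq:parts}, \eqref{eq:small}, and \eqref{eq:l1},
\[
\Lambda\norm\nu_1\leq2\kappa^2\omega\sum_i\eta^i|u_i|\leq9\kappa^4\omega\norm\nu_1 ,
\]
which proves the lemma.

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Fix $x\in\K$, and choose $y^\star\in\Y$ so that $\Sc=y^\star\one+\Lc$ contains $\proj(x,\X)$. By Lemma~\ref{lem:flow}, the point $q_\circ=y^\star\one+\lambda_\circ$ of $\Sc$ satisfies $|q_\circ^{ij}-a^i|\leq10\kappa^4\omega\leq r/8$. It is therefore interior to $\K$, and the normal cone to $\Sc\cap\K$ is the sum of the two normal cones \cite[Corollary~23.8.1]{rock}.

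Let $q=y^\star\one+\lambda=\proj(x,\Sc\cap\K)$ and $e=x-q$. Then $e=\zeta+w$, with $\zeta$ normal to $\Sc$ and $w$ normal to $\K$ at $q$. Since $x\in\K$, we have $\ip we\leq0$, so
\begin{equation}\label{eq:ez}
\norm e^2\leq\ip\zeta e\leq\norm\zeta\,d(x,\Sc)\leq\kappa\norm\zeta\,\norm{s(x)} .
\end{equation}
It suffices to show that $\norm\zeta\leq20\kappa\norm e$.

Let $\tilde e$, $\nu$, $\tilde w$ be the orthogonal projections of $e$, $\zeta$, $w$ onto the flows; for example $\tilde w^{ij}=\frac12(w^{ij}-w^{ji})$. Then $\tilde e=\nu+\tilde w$ and $\nu\in N(\lambda)$. Take $u$ from \eqref{eq:mult}, and define
\[
b^{ij}=|u_i|+|u_j|,\qquad \psi=\lambda-\lambda_\circ=q-q_\circ .
\]
We claim that, on every channel,
\begin{gather}
|w^{ij}|+|w^{ji}|\leq\tfrac83|\tilde w^{ij}|,\label{eq:c1}\\
\ip{h(u_i)-h(u_j)}{\psi^{ij}}\leq r\,b^{ij}\big(2|\tilde e^{ij}|-\tfrac14|\nu^{ij}|\big).\label{eq:c2}
\end{gather}
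Fix a channel, and drop the superscript $ij$ from $b,\psi,\nu,\tilde e,\tilde w$ until the claim is proved. Inequality \eqref{eq:c2} is trivial if $\nu=0$. Otherwise let $g=(h(u_i)-h(u_j))/b$. By \eqref{eq:h}, $|g|\leq|\nu|$ and $\ip g\nu\geq|\nu|^2/2$.

Suppose first that $w^{ij}=w^{ji}=0$. Then \eqref{eq:c1} is trivial and $\tilde e=\nu$. Since $|\psi|\leq9r/8$, we get $\ip g\psi\leq\frac98r|\nu|$, which implies \eqref{eq:c2}.

Suppose now that $t=\frac12(|w^{ij}|+|w^{ji}|)>0$. Normality to $\K$ gives $w^{ij}=|w^{ij}|(q^{ij}-a^i)/r$, and likewise for $w^{ji}$. Substituting $q=\psi+q_\circ$, we find
\[
\tilde w=\frac tr(\psi+\chi)\qquad\text{for some }\chi\text{ with }|\chi|\leq r/8 .
\]
At least one of $q^{ij}$, $q^{ji}$ lies on the boundary of its ball, so $|\psi|\geq7r/8$. Also $|\tilde w|\leq t$. Hence $r':=|\psi+\chi|$ lies in $[3r/4,r]$, which gives \eqref{eq:c1}. For $\nu\neq0$, the elementary inequality
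\[
\Big|\frac{\tilde w}{|\tilde w|}+\frac\nu{|\nu|}\Big|\leq\frac{2|\tilde w+\nu|}{|\nu|}=\frac{2|\tilde e|}{|\nu|}
\]
and the identity $\psi=r'\tilde w/|\tilde w|-\chi$ yield
\[
\ip g\psi\leq r'\big(2|\tilde e|-\tfrac12|\nu|\big)+\tfrac r8|\nu|\leq2r|\tilde e|-\tfrac r4|\nu| .
\]
This is \eqref{eq:c2}, and the claim is proved.

The potential $h(u)=(h(u_i))_i$ is admissible at $\lambda$, so $\ip{\nabla h(u)}{\lambda-\lambda_\circ}\geq0$. Sum \eqref{eq:c2} over the channels and use $|\nu^{ij}|\leq b^{ij}$ to get
\[
\norm\nu^2\leq\sum_{(i,j)}b^{ij}|\nu^{ij}|\leq8\sum_{(i,j)}b^{ij}|\tilde e^{ij}|\leq8\norm b\,\norm e .
\]
By \eqref{eq:mult}, $\norm b\leq2\norm u_\eta\leq\kappa\norm\nu$. Hence $\norm\nu\leq8\kappa\norm e$ and $\norm{\tilde w}\leq9\kappa\norm e$. By \eqref{eq:c1}, $\norm w^2\leq\frac{32}9\norm{\tilde w}^2$, so $\norm w\leq18\kappa\norm e$. Therefore $\norm\zeta\leq\norm e+\norm w\leq19\kappa\norm e$, and \eqref{eq:ez} completes the proof.

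\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
Let $G_i$ be the gradient of $f^i/\rho$. The solution $y^\star$ is unique and $\sum_iG_i(y^\star)=0$. Thus $\Lc$ is a nonempty affine space, parallel to the divergence-free flows.

Write $x=z+\lambda$ with $z^{ij}=z^{ji}$ and $\lambda$ a flow, and let $y=y(x)$ and $s=s(x)$. From $s^{ij}=y^j-z^{ij}$ and the definition of the proximal map,
\[
\norm{\nabla y}\leq2\norm s,\qquad G_i(y^i)=\dv_i\lambda-\sum_js^{ji}.
\]
Choose $c$ with $\norm{y-c}_\eta\leq2\Gamma\norm s$. Summing the last identity over $i$, and using strong convexity and smoothness, we get
\[
L_0\,\xi\,|c-y^\star|\leq\Big|\sum_iG_i(c)\Big|\leq\sqrt\xi\,(1+2L_1\Gamma)\norm s .
\]
Thus $\norm{y-y^\star}_\eta\leq c_1\norm s$ with $c_1=2\Gamma+(1+2L_1\Gamma)/L_0$, and so $\norm{z-y^\star\one}\leq(1+c_1)\norm s$.

The flow $\lambda-\proj(\lambda,\Lc)$ is orthogonal to the divergence-free flows. It therefore equals $\nabla u$ for some $u$, which we may shift so that $\norm u_\eta\leq\Gamma\norm{\nabla u}$. By \eqref{eq:parts},
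\begin{align*}
\norm{\nabla u}^2&=2\sum_i\ip{u_i}{\dv_i\lambda-G_i(y^\star)}\\
&\leq2\Gamma\norm{\nabla u}\,(1+L_1c_1)\norm s .
\end{align*}
Hence $d(x,\X)\leq c_2\norm s$ with $c_2=1+c_1+2\Gamma(1+L_1c_1)$. By \eqref{eq:avg}, we may take $\gamma^2=1-4\alpha(1-\alpha)/c_2^2$.

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\emph{The network.} Arrange six groups of agents in a ring,
\[
\{i_0\},\ \{i_+\},\ \Sc_+,\ \Sc_0,\ \Sc_-,\ \{i_-\},
\]
with $|\Sc_+|=|\Sc_0|=|\Sc_-|=m$, and link all pairs of agents in consecutive groups. The degrees are $2$ at $i_0$, $2m$ on $\Sc_0$, and $m+1$ elsewhere. Let $f^i(y)=\frac12\rho\eta^i(y-a^i)^2$, with $a^i=\pm1$ on $\Sc_\pm$ and $a^i=0$ elsewhere. Then $y^\star=0$, $\omega=1$, and
\[
y^i(x)=\tfrac12(a^i+\bar x^i),\qquad \X=\Lc=\{\lambda:\dv_i\lambda=-\eta^ia^i\ \forall i\}.
\]
A newcomer takes the cost and the neighbors of the agent it replaces, so $\sigma=0$. We denote both agents by the same symbol.

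\emph{The constant $\gamma$ does not depend on $m$.} Given $u\in\rea^\V$, subtract its mean over $\Sc_0$, and let $J=\norm{\nabla u}^2/2$. The links at $\Sc_0$ give
\[
m\sum_{i\in\Sc_+\cup\Sc_-}u_i^2+2m\sum_{j\in\Sc_0}u_j^2\leq J .
\]
Now use $u_j^2\leq2(u_j-u_i)^2+2u_i^2$. The links from $i_\pm$ to $\Sc_\pm$ give $m(u_{i_+}^2+u_{i_-}^2)\leq4J$, and the links at $i_0$ then give $2u_{i_0}^2\leq10J$. Altogether $\norm u_\eta^2\leq2J+8J+10J=10\norm{\nabla u}^2$. So Proposition~\ref{prop:gamma} applies with $L_0=L_1=1$ and $\Gamma=\sqrt{10}$.

\emph{The schedule.} Let $\Pi$ be the orthogonal projection onto $\Lc$. The vector $s(x)$ is orthogonal to all divergence-free flows, so $\Pi\F(x)=\Pi x$. In the absence of events, the iteration started at $x$ therefore converges to $\Pi x$.

For $j\in\Sc_0$, let $\mathcal H_j$ be the affine space of flows with $\lambda^{ij}=a^i/2$ for all neighbors $i$ of $j$, and let $\Pi_j$ be the projection onto it. Replacing $j$ sets $x^{ij}=a^i$ and $x^{ji}=0$ for these $i$. If this happens at a state $\lambda\in\Lc$, the projection of the new state onto the flows is $\Pi_j\lambda$. The iteration then converges to $\Pi\Pi_j\lambda$.

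The spaces $\Lc$ and $\mathcal H_j$, $j\in\Sc_0$, have a common point. Indeed, the prescribed values give each $j\in\Sc_0$ divergence zero, as required. The other links form a tree, on which the remaining divergences, whose sum is zero, can be realized. For any common point $\lambda$, summing the divergences over $\Sc_+\cup\{i_+\}$ gives $-m(m+1)=\lambda^{i_+i_0}+m^2/2$, that is,
\[
\lambda^{i_0i_+}=\tfrac32m^2+m .
\]

By Halperin's theorem \cite{halperin}, cyclic projections onto finitely many affine subspaces with a common point converge to a common point. Start from any state and replace the agents of $\Sc_0$ cyclically, waiting long enough before and after each replacement. All maps involved are continuous, so finitely many replacements bring the state as close as we wish to a common point $\lambda$.

Now replace $i_-$. This sets $x^{i_0i_-}=0$, while $x^{i_0i_+}$ stays close to $\lambda^{i_0i_+}$. Thus $y^{i_0}$ is as close as we wish to $\lambda^{i_0i_+}/4>3m^2/8$, and in particular exceeds $m^2/3$. Since the starting state was arbitrary, the procedure can be repeated forever.

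\end{document}
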